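# When a finer grid is worse: a Runge phenomenon in Width-Adaptive Conformal Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Width-Adaptive Conformal Inference (WACI) keeps a miscoverage level at each point of a grid of interval lengths and shares its updates through Gaussian weights. The level is read at the nearest grid point, whereas the weights are centred at the exact length. This discrepancy vanishes with the grid step, yet we show that it destroys the intervals in the long run. Suppose the data are i.i.d., the base length has a density bounded above and below, and a non-degeneracy condition holds at one end of its range. On a grid of step $1/n$, all but a fraction $O(n^{-1/4}\log^{3/4}n)$ of the reported intervals are then empty or equal to the real line. This happens even when the base intervals are exact. Meanwhile, coverage on every fixed range of base lengths stays within $O(n^{-1/2})$ of its target. The collapse is slow: for a variant with a clipped threshold and a small learning rate, it takes time $\exp(n^{1/2+o(1)})$. Centring the weights at the grid point removes it.

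## 1. Context of the problem

Prediction intervals for time series are often built in two stages. A quantile regression model proposes a base interval, and an online conformal procedure corrects it according to past errors. Correct average coverage says little about the quality of the result. The *trivial predictor*, which reports $\mathbb R$ with frequency $1-\alpha^*$ and $\emptyset$ with frequency $\alpha^*$, has exact coverage and no use.

Sebastián, González-Guillén and Juan (2024) therefore ask that coverage be independent of interval length. Their method, WACI, divides the base lengths into bins, keeps a miscoverage level for each bin, and lets every observation update the nearby levels too. For geometric weights, which depend only on the bin, they prove asymptotic coverage in each bin under a boundedness assumption. The algorithm they define first, and use in their experiments, has Gaussian weights instead. They advise making its grid as fine as one can.

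This paper asks what the Gaussian algorithm does in the long run when that advice is followed. Its weights are within $O(1/n)$ of those of a kernel gradient method with known guarantees, so one would expect it to inherit those guarantees as $n$ grows. Instead, it approaches the trivial predictor.

We prove the following.

1. **An obstruction on every grid.** If miscoverage is monotone in the base length, WACI cannot be both valid in all bins and informative on a positive fraction of rounds (Theorem 2).
2. **Collapse on fine grids.** At most times, only $O((n\log n)^{3/4})$ of the $n+1$ bins use a finite threshold (Theorem 3). Coverage over ranges of base lengths does not reveal this (Theorem 4).
3. **The time scale.** With a small learning rate, there is no collapse before time $n^{c\sqrt n}$ (Theorem 5). If the threshold is clipped from below, all but $O(\sqrt{n\log n})$ levels drift away linearly, and the collapse occurs by time $n^{C\sqrt{n\log n}}$ (Theorem 6).

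Section 2 reviews earlier work and defines the algorithm. Section 3 contains the results and a repair. Section 4 checks the assumptions in a Gaussian model, and Section 5 concludes.

## 2. Prior work on localized online calibration

### 2.1. General overview

Adaptive Conformal Inference (Gibbs and Candès, 2021) tracks a single level and attains marginal coverage on every data sequence. Feldman et al. (2021) proposed independence of coverage and length as a criterion in quantile regression. Bastani et al. (2022) condition on the threshold in use, in order to exclude strategies such as the trivial predictor.

Several methods let the correction depend on covariates. Zecchin and Simeone (2024) update a threshold function in a reproducing kernel Hilbert space. Ramalingam et al. (2025) and Angelopoulos et al. (2025) obtain group-conditional coverage for gradient descent on the pinball loss by bounding its iterates. The former paper shows that the iterates are $O(\sqrt T)$ and that adversarial real-valued group weights can attain this order. Bharti et al. (2026) give a parameter-free method. Xu et al. (2026) analyse an exact kernel update, and note that their bound need not transfer to its approximation. In these guarantees, the same features are used to read the correction and to update it. WACI lacks this property.

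Two phenomena from numerical analysis lie behind our results. The first is that an iteration with an inexact adjoint can diverge (Dong et al., 2019). The second is Runge's phenomenon. A polynomial of degree $d\le n$ that is bounded on an equispaced grid of step $1/n$ can be as large as $e^{cd^2/n}$ near the endpoints (Coppersmith and Rivlin, 1992). This limits stable approximation from equispaced samples (Platte et al., 2011; Adcock et al., 2019), and Gaussian interpolation has a similar instability (Platte and Driscoll, 2005). The test polynomial in Lemma 3 is modelled on this literature. To our knowledge, no such effect has been shown for online calibration.

### 2.2. Width-Adaptive Conformal Inference

At time $t$, the base model gives an interval $[\hat l_t,\hat u_t]$. The score is $S_t=\max\{\hat l_t-y_t,\,y_t-\hat u_t\}$ (Romano et al., 2019). We map the range of base lengths affinely onto $[0,1]$, in either orientation, and write $X_t$ for the image of $\hat u_t-\hat l_t$.

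Fix calibration scores $q_1\le\dots\le q_N$ and let $A=[\frac1{N+1},1)$. The conformal threshold at level $a$ is

$$
Q(a)=\begin{cases}+\infty,& a<\frac1{N+1},\\ q_{\lceil(1-a)(N+1)\rceil},& a\in A,\\ -\infty,& a\ge1.\end{cases}
$$

The reported interval is $[\hat l_t-Q(a),\hat u_t+Q(a)]$. It equals $\mathbb R$ in the first case and $\emptyset$ in the last.

The grid is $L_j=j/n$, $0\le j\le n$. Let $[x]$ be the grid point nearest to $x$, and let $I_j=\{x\in[0,1]:[x]=L_j\}$ be bin $j$. For a bandwidth $\sigma>0$, put

$$
K(z,x)=e^{-(z-x)^2/2\sigma^2},\qquad \omega(x)=\frac1{K([x],x)},\qquad w(z,x)=K(z,x)\,\omega(x).
$$

Thus $w(\cdot,x)$ is the Gaussian weight, scaled to have maximum one over the grid. Given a target $\alpha^*\in A$ and a learning rate $0<\gamma\le1/2$, WACI is the recursion

$$
f_1=0,\qquad f_{t+1}=f_t+\gamma(\alpha^*-\mathrm{err}_t)\,w(\cdot,X_t),\qquad \alpha_t[j]=\alpha^*+f_t(L_j). \tag{1}
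$$

Round $t$ uses the level of the bin containing $X_t$, and $\mathrm{err}_t$ indicates that the reported interval misses $y_t$.

A bin is *active* when its level lies in $A$, and *saturated* otherwise. We use the same words for a round, according to its bin. A level moves by less than $1/2\le|A|$ per step, so it cannot jump over $A$.

### 2.3. Polynomial inequalities

The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are taken on $[0,1]$. We use two classical facts.

**Theorem 1.** There is an absolute constant $C$ such that, for all $d\ge1$:

(a) (Hille, Szegő and Tamarkin, 1937.) Every polynomial $P$ of degree at most $d$ satisfies $\|P'\|_1\le Cd^2\|P\|_1$.

(b) (Jackson's theorem; see DeVore and Lorentz, 1993, Chapter 7.) If $\varphi$ has total variation $V$ on $[0,1]$, some polynomial $P$ of degree at most $d$ satisfies $\|P\|_\infty\le\|\varphi\|_\infty$ and $\|P-\varphi\|_1\le CV/d$.

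In (b), $P$ is obtained by convolving $\varphi((1-\cos\theta)/2)$ with Jackson's positive kernel.

## 3. Our results

### 3.1. Setting

The calibration scores are fixed and the pairs $(X_t,S_t)$ are i.i.d. Let

$$
F_i(x)=\mathbb P(S_t>q_i\mid X_t=x),\qquad F(a,x)=\mathbb P(S_t>Q(a)\mid X_t=x).
$$

Each result uses some of the following assumptions.

- **(A1)** $X_t$ has a density $p$ on $[0,1]$ with $0<p_-\le p\le p_+<\infty$.
- **(A2)** The $F_i$ are infinitely differentiable on some interval $[0,\eta]$. Every convex combination of them has a nonzero derivative, of some order at least one, at $0$.
- **(A3)** The calibration scores bracket the target: $\sup F_N\le\alpha^*<\inf F_1$.

For smooth $F_i$, (A2) holds if the $F_i'(0)$ all have the same strict sign. For analytic $F_i$, it says that no random choice among the finite thresholds makes coverage exactly constant near $0$.

Constants $C,c>0$ may depend on the law, the calibration scores, $\alpha^*$ and $\sigma$. They do not depend on $n$ or on time, and depend on $\gamma$ only where stated. The meaning of "large $n$" may also depend on $\gamma$. Since $1\le\omega\le e^{1/(8\sigma^2n^2)}$, we have $\omega\le2$ for large $n$.

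Define the excess miscoverage, its time average, and the smoothing operator by

$$
u_t(x)=F\big(\alpha^*+f_t([x]),x\big)-\alpha^*,\qquad 
\bar u_{s,t}=\frac1{t-s}\sum_{v=s}^{t-1}u_v,
$$

$$
(Wu)(z)=\int_0^1w(z,x)u(x)p(x)\,dx.
$$

Summing (1) gives

$$
\alpha_t[j]-\alpha_s[j]=-\gamma(t-s)\,(W\bar u_{s,t})(L_j)+\gamma\,(M_t^j-M_s^j), \tag{2}
$$

where $M^j$ is a martingale with $M_1^j=0$ and increments bounded by one. In particular, $M_t^j=o(t)$ almost surely.

### 3.2. An obstruction on every grid

Call bin $j$ *valid* if $\sum_{t\le T}\mathbf 1\{X_t\in I_j\}(\mathrm{err}_t-\alpha^*)=o(T)$.

**Theorem 2.** Let $n\ge1$ and assume (A1). Suppose that each $F_i$ is nondecreasing and is not constant on any interval, unless that constant is $0$ or $1$. Then the following holds almost surely. If all bins are valid, then outside a set of times of density zero, the conditional miscoverage $\alpha^*+u_t$ equals $0$ or $1$ almost everywhere.

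*Proof.* Suppose all bins are valid, and let $c_{t,j}=\int_{I_j}u_tp$. The martingale strong law gives $\sum_{t\le T}c_{t,j}=o(T)$.

It follows that $\alpha_T[j]=o(T)$. Indeed, if $|\alpha_T[j]|\ge\epsilon T$ for arbitrarily large $T$, the level stays on one side of $A$ throughout $[T,(1+\epsilon)T]$. There $c_{t,j}$ is a nonzero constant, a contradiction.

Put $\phi=w(1,\cdot)-w(0,\cdot)$. By (2) for $j=0$ and $j=n$, we have $\sum_{t\le T}\int\phi u_tp=o(T)$. For $x\in I_j$,

$$
w(z,x)=K(z,L_j)\,e^{(z-L_j)(x-L_j)/\sigma^2},
$$

so $\phi$ is strictly increasing on each bin. Let $\bar\phi_j$ be its $p$-weighted mean on $I_j$, and set

$$
D_{t,j}=\int_{I_j}(\phi-\bar\phi_j)u_tp .
$$

Then $\sum_{t\le T}\sum_jD_{t,j}=o(T)$. By Chebyshev's covariance inequality, $D_{t,j}\ge0$, with equality only if $u_t$ is almost everywhere constant on $I_j$. The $D_{t,j}$ take finitely many values, so they all vanish outside a set of times of density zero. At the remaining times $\alpha^*+u_t$ is constant on each bin, and the constant must be $0$ or $1$. ∎

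The reason is that the misses in a bin fall disproportionately on one side of it. Even if their number is correct, they push the other levels. Theorem 2 does not measure the damage, which might be expected to shrink with the bins.

### 3.3. Collapse on fine grids

By (2), a bin that is active at both ends of a long time window imposes an almost exact linear constraint on $\bar u$. We show that many such constraints force $\bar u$ to be exponentially small on the whole of the end bin $I_0$. By (A2), this is possible only if that bin almost never uses a finite threshold.

**Lemma 1.** Assume (A2). After decreasing $\eta$, there are $m\ge1$ and $c>0$ with the following property. Let $g=c_0+\sum_i\nu_iF_i$, where $c_0\in\mathbb R$, $\nu_i\ge0$ and $\nu=\sum_i\nu_i>0$. Then $g$ has at most $m$ zeros in $[0,\eta]$, and

$$
\int_0^h|g|\ge c\,\nu h^{m+1}\qquad(0<h\le\eta).
$$

*Proof.* We may take $\nu=1$. A nonzero derivative at $0$ stays bounded away from zero for nearby weights and nearby $x$. By compactness of the simplex, there are $m,\kappa,\eta$ such that every such $g$ has $|g^{(i)}|\ge\kappa>0$ on $[0,\eta]$ for some $1\le i\le m$.

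Rolle's theorem bounds the number of zeros. With $\tau=h/(i+1)$, the $i$th forward difference of $g$ with step $\tau$ has modulus at least $\kappa\tau^i$ on $[0,\tau]$. Integrating it gives $\kappa\tau^{i+1}\le2^i\int_0^h|g|$. ∎

On each bin, $\bar u_{s,t}$ has the form $c_0+\sum_i\nu_iF_i$, where $\nu$ is the fraction of the window during which that bin has a finite threshold. So on a bin inside $[0,\eta]$, it is constant or has at most $m$ zeros.

Call points of $[0,1]$ *separated* if their mutual distances are at least $1/n$.

**Lemma 2.** Let $n\ge2$ and $d\ge1$. Let $\lambda$ be a signed measure on $[0,1]$ of total variation at most $2$. Suppose that $|\int K(z,x)\lambda(dx)|\le\varepsilon$ at $2d$ separated points $z$. Then every polynomial $P$ of degree at most $d$ satisfies

$$
\Big|\int P(x)K(0,x)\,\lambda(dx)\Big|\le\|P\|_\infty\Big(\frac{C^d}{d!}+n^{Cd}\varepsilon\Big),
$$

where $C$ depends only on $\sigma$.

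*Proof.* Separation implies $d\le n$. Let

$$
H(z)=\int e^{zx/\sigma^2}K(0,x)\,\lambda(dx)=e^{z^2/2\sigma^2}\int K(z,x)\,\lambda(dx).
$$

Let $R$ be the polynomial of degree less than $2d$ that interpolates $H$ at the given points. By Lagrange's formula, its coefficients are at most $2d(2n)^{2d}e^{1/2\sigma^2}\varepsilon$ in modulus. Hence $|R^{(i)}(0)|\le n^{Cd}\varepsilon$ for $i\le d$.

By Rolle's theorem, $(H-R)^{(i)}$ has at least $2d-i$ zeros in $[0,1]$. The interpolation remainder formula gives

$$
\|(H-R)^{(i)}\|_\infty\le\frac{\|H^{(2d)}\|_\infty}{(2d-i)!}\le\frac{2\sigma^{-4d}e^{1/\sigma^2}}{d!}\qquad(i\le d).
$$

Since $\int x^iK(0,x)\lambda(dx)=\sigma^{2i}H^{(i)}(0)$, the claim holds for monomials. Finally, Lagrange's formula at the nodes $0,1/d,\dots,1$ bounds the sum of the moduli of the coefficients of $P$ by $\|P\|_\infty(4d)^d/d!\le(4e)^d\|P\|_\infty$. ∎

**Lemma 3.** Assume (A1) and (A2). There is a constant $C_0$ such that the following holds for large $n$ and every integer $k$ with $\log n\le k\le n^{2/3}$. Put

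$$
r(k)=2\lceil C_0\sqrt{nk}\,\rceil,\qquad \varepsilon(k)=n^{-C_0r(k)}.
$$

If $u=\bar u_{s,t}$ satisfies $|Wu|\le\varepsilon(k)$ at $r(k)$ separated points, then $\int_{I_0}|u|\le e^{-k}$.

*Proof.* Let $h=k/n$ and $m'=2m+1$. For large $n$, we have $h\le1/2$, and all bins meeting $[0,h]$ lie in $[0,\eta]$. There $u$ can change sign only at bin boundaries and at its isolated zeros. So there is a finite set $Z\subset(0,h)$, with at most $m'$ points in each $[j/n,(j+1)/n]$, such that $u(x)\prod_{z\in Z}(x-z)$ has a constant weak sign almost everywhere on $[0,h]$.

*The test polynomial.* Let $\mathsf T_D$ denote the Chebyshev polynomial of degree $D$. Take $D=\lfloor h^{-1/2}\rfloor$ and

$$
\Psi(x)=\frac{1-\mathsf T_D(1-2x)}{2x}.
$$

This is a polynomial of degree $D-1$, and $\Psi(\sin^2\theta)=\sin^2(D\theta)/\sin^2\theta$. Hence $0\le\Psi(x)\le\min\{1/h,1/x\}$ on $[0,1]$, so that $|x-z|\Psi(x)\le1$ for $z\in Z$. If $x=\sin^2\theta\le h$ with $0\le\theta\le\pi/2$, then $D\theta\le\pi/2$. Therefore $\Psi\ge4D^2/\pi^2\ge1/(10h)$ on $[0,h]$.

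Put $B=16m'+4$ and $E=\lceil B\sqrt{nk}\,\rceil$, and define

$$
P(x)=\mathsf T_E\Big(\frac{1+h-2x}{1-h}\Big)\prod_{z\in Z}\big((x-z)\Psi(x)\big).
$$

Its degree is at most $E+m'kD$. This is at most $d:=r(k)/2$ if $C_0\ge B+m'+1$. Moreover:

- $|P|\le1$ on $[h,1]$;
- $Pu$ has a constant weak sign almost everywhere on $[0,h]$;
- $\|P\|_\infty\le\mathsf T_E(3)\le6^d$.

*Its size on the end bin.* Let $x\in I_0$ be at distance at least $e^{-k}/n$ from $Z$. This excludes a set of measure at most $2m'e^{-k}/n$. Since $x\le h/2$, the Chebyshev factor is at least

$$
\mathsf T_E(1+h)\ge\tfrac12(1+\sqrt{2h})^E\ge\tfrac12e^{Bk/2}.
$$

A point of $Z$ in $[0,1/n]$ contributes a factor of modulus at least $e^{-k}/(10k)$. A point in $(j/n,(j+1)/n]$, with $j\ge1$, contributes at least $j/(20k)$. Using $k!\ge(k/e)^k$, the product has modulus at least

$$
\Big(\frac{e^{-k}}{10k}\cdot\frac{k!}{(20k)^k}\Big)^{m'}\ge e^{-8m'k}.
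$$

Thus $|P(x)|\ge\frac12e^{2k}$.

*Conclusion.* Apply Lemma 2 to $\lambda(dx)=u\omega p\,dx$, and write $\rho=K(0,\cdot)\omega p$. If $C_0$ and then $n$ are large enough,

$$
\Big|\int_0^1Pu\rho\Big|\le6^d\Big(\frac{C^d}{d!}+n^{(C-2C_0)d}\Big)\le1.
$$

The part of this integral over $[h,1]$ has modulus at most $2$. By the sign property, $\int_0^h|Pu|\rho\le3$. Since $\rho$ is bounded below,

$$
\int_{I_0}|u|\le Ce^{-2k}+2m'e^{-k}/n\le e^{-k}
$$

for large $n$. ∎

One possibility remains. The end bin could alternate between $\emptyset$ and $\mathbb R$ in just the right proportion, making $\bar u$ tiny there. We exclude this by using Lemma 3 on two time scales. On the shorter one, it forces the level to visit $A$ regularly. On the longer one, it shows that these visits are too many.

**Theorem 3.** Assume (A1) and (A2). For large $n$, almost surely, the times at which at least $C(n\log n)^{3/4}$ bins are active have upper density at most $4/n$. Consequently,

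$$
\limsup_{T\to\infty}\frac1T\#\{t\le T:\text{round }t\text{ is active}\}\le C\,\frac{\log^{3/4}n}{n^{1/4}}\qquad\text{almost surely.}
$$

*Proof.* Set

$$
k_0=\lceil2\log n\rceil,\qquad r_0=r(k_0),\qquad \Lambda=\Big\lceil\big(4(n+1)^{r_0+1}/\varepsilon(k_0)\big)^3\Big\rceil,
$$

$$
k_1=\lceil2\log\Lambda\rceil,\qquad r_1=r(k_1).
$$

Then $\Lambda$ grows faster than every power of $n$, and $k_1\le C\sqrt n\log^{3/2}n$. So Lemma 3 applies to both $k_0$ and $k_1$, and $r_0\le r_1\le C(n\log n)^{3/4}$. Call a time *rich* if at least $r_1$ bins are active.

Cut time into blocks of length $\Lambda$. Call a block *quiet* if $|M_t^j-M_s^j|\le\Lambda^{2/3}$ for all $j$ and all $s,t$ in it. By the maximal Azuma–Hoeffding inequality, a block fails to be quiet with conditional probability at most $2(n+1)e^{-\Lambda^{1/3}/8}\le1/n$. Almost surely, such blocks have upper density at most $1/n$. Call a block *good* if it is quiet and contains at least $\Lambda/n$ rich times.

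*Step 1: bin $0$ is active at some time in every good block.* By the pigeonhole principle, some set of $r_0$ bins is active at $\Lambda/(n+1)^{r_0+1}$ or more times of the block. Let $s$ and $t$ be the first and last of these times. Then $t-s\ge\Lambda/(2(n+1)^{r_0+1})$. For each of these bins, (2) gives

$$
|(W\bar u_{s,t})(L_j)|\le\frac{1/\gamma+\Lambda^{2/3}}{t-s}\le4(n+1)^{r_0+1}\Lambda^{-1/3}\le\varepsilon(k_0).
$$

By Lemma 3, $\int_{I_0}|\bar u_{s,t}|\le n^{-2}$.

If bin $0$ were never active in $[s,t)$, its level would stay on one side of $A$. Then $\bar u_{s,t}$ would equal $-\alpha^*$ or $1-\alpha^*$ on $I_0$. As $|I_0|=1/(2n)$, this is impossible for large $n$.

*Step 2: rich times are rare.* Suppose their upper density exceeds $4/n$. Then there are arbitrarily large rich times $T$ such that $[1,T]$ contains at least $4T/n$ rich times.

Blocks that are not quiet account for at most $(1/n+o(1))T$ of these times. Blocks with fewer than $\Lambda/n$ rich times account for at most $T/n$, and the last incomplete block for at most $\Lambda$. So, for large $T$, at least $T/(n\Lambda)$ good blocks lie in $[1,T)$. By Step 1 and Lemma 1,

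$$
\int_{I_0}|\bar u_{1,T}|\ge\frac{c}{n\Lambda}\,(2n)^{-m-1}. \tag{3}
$$

On the other hand, at least $r_1$ bins are active at time $T$, and each has $|\alpha_T[j]-\alpha_1[j]|\le1$. By (2) and $M_T^j=o(T)$, they satisfy $|(W\bar u_{1,T})(L_j)|\le\varepsilon(k_1)$ once $T$ is large. Lemma 3 gives $\int_{I_0}|\bar u_{1,T}|\le\Lambda^{-2}$. This contradicts (3) for large $n$.

At a time that is not rich, the round is active with conditional probability at most $p_+r_1/n$. The martingale strong law gives the last assertion. ∎

Assumption (A2) concerns a single endpoint, but the collapse covers the whole range of lengths.

### 3.4. Coverage on ranges of base lengths

Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$ on $\mathbb R$, and write $f^\circ(x)=f([x])$. From (1), $\|f_t\|_{\mathcal H}\le2\gamma t$. Let $\mathbb E_t$ denote expectation given the rounds before $t$. Expanding the square shows that, for every $g\in\mathcal H$,

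$$
\mathbb E_t\|f_{t+1}-g\|_{\mathcal H}^2-\|f_t-g\|_{\mathcal H}^2\le-2\gamma\int(f_t-g)\,u_t\,\omega p+4\gamma^2. \tag{4}
$$

The sign of $u_t$ is governed by $f_t^\circ$, whereas (4) involves $f_t$. The next lemma bounds the difference.

**Lemma 4.** For every $\theta\in(0,1]$ there is $c=c(\theta,\sigma)>0$ such that, for large $n$ and all $f\in\mathcal H$,

$$
\|f-f^\circ\|_1\le\theta\|f^\circ\|_1+n^{-c\sqrt n}\|f\|_{\mathcal H}.
$$

*Proof.* Differentiating the reproducing formula gives $|f^{(i)}(x)|\le\sigma^{-i}\sqrt{(2i-1)!!}\,\|f\|_{\mathcal H}$. So the Taylor polynomial $P$ of $f$ of degree $d$ at $0$ satisfies

$$
\|f-P\|_\infty+\|f'-P'\|_\infty\le C^d\|f\|_{\mathcal H}/\sqrt{d!}.
$$

Integrating over half-bins gives $\|f-f^\circ\|_1\le\|f'\|_1/(2n)$. By Theorem 1(a),

$$
\|f-f^\circ\|_1\le\frac{Cd^2}{n}\|f\|_1+\frac{C^d}{\sqrt{d!}}\|f\|_{\mathcal H}.
$$

Take $d=\lfloor\sqrt{\theta n/(2C)}\rfloor$, use $\|f\|_1\le\|f^\circ\|_1+\|f-f^\circ\|_1$, and rearrange. ∎

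**Theorem 4.** Assume (A1). For large $n$ and every interval $J\subset[0,1]$, almost surely,

$$
\limsup_{T\to\infty}\Big|\frac1T\sum_{t\le T}\mathbf 1\{X_t\in J\}(\mathrm{err}_t-\alpha^*)\Big|\le\frac C{\sqrt n}.
$$

*Proof.* Let $\kappa=\min\{\alpha^*,1-\alpha^*\}$. Wherever $|f_t^\circ|>1$, the function $u_t$ has the sign of $f_t^\circ$ and modulus at least $\kappa$. Hence $f_t^\circ u_t\ge\kappa|f_t^\circ|-2$ everywhere. Apply Lemma 4 with $\theta=\kappa p_-/(2p_+)$, and write $\epsilon=n^{-c\sqrt n}$. Then

$$
\int f_tu_t\omega p\ge\kappa p_-\|f_t^\circ\|_1-4-2p_+\|f_t-f_t^\circ\|_1\ge-4-2p_+\epsilon\|f_t\|_{\mathcal H}.
$$

Summing (4) with $g=0$ gives

$$
\|f_T\|_{\mathcal H}^2\le CT+4\gamma p_+\epsilon\sum_{t<T}\|f_t\|_{\mathcal H}+M_T,
$$

where $M$ is a martingale whose $t$th increment is $O(t)$. Thus $M_T=o(T^2)$ almost surely. The finite number $\beta=\limsup_t\|f_t\|_{\mathcal H}/t$ therefore satisfies $\beta^2\le2\gamma p_+\epsilon\beta$, so $\beta\le2\gamma p_+\epsilon$.

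Let $\lambda_T=\frac1T\sum_{t\le T}(\alpha^*-\mathrm{err}_t)\omega(X_t)\delta_{X_t}$. For large $T$ and every $z$,

$$
\Big|\int K(z,x)\lambda_T(dx)\Big|=\frac{|f_{T+1}(z)|}{\gamma T}\le3p_+\epsilon.
$$

Take $d=\lfloor c'\sqrt n\rfloor$ with $c'$ small. By Lemma 2, $|\int PK(0,\cdot)\,d\lambda_T|\le\|P\|_\infty/n$ for every $P$ of degree at most $d$.

Choose $P$ by Theorem 1(b) for $\varphi=\mathbf 1_J/K(0,\cdot)$. Then $\|P\|_\infty\le C$. Since $\omega=1+O(n^{-2})$, the function $\Delta=|\mathbf 1_J-PK(0,\cdot)\omega|$ has $\|\Delta\|_1\le C/d$. The average in the statement has modulus at most $C/n+\frac1T\sum_{t\le T}\Delta(X_t)$, and the strong law completes the proof. ∎

On a saturated round, $\mathrm{err}_t=1$ exactly when the interval is empty. Theorems 3 and 4 therefore identify the limiting behaviour.

**Corollary 1.** Assume (A1) and (A2), and let $J\subset[0,1]$ be a fixed interval of positive length. Consider the rounds with $X_t\in J$. Almost surely, every limit point of the proportion reporting $\emptyset$ is $\alpha^*+O(n^{-1/4}\log^{3/4}n)$. Every limit point of the proportion reporting $\mathbb R$ is $1-\alpha^*+O(n^{-1/4}\log^{3/4}n)$.

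So, on a fine grid, the reported length eventually determines the coverage indicator on nearly all rounds. This is the opposite of the independence that the method is designed to achieve.

### 3.5. The time of the collapse

We now also consider the *clipped variant*, in which $Q(a)=q_1$ for $a\ge1$. It replaces the forced empty set by the shortest calibrated interval. We define $F$ and $u_t$ accordingly, and "saturated" still means that the level lies outside $A$. Relations (2) and (4) and Lemmas 1–4 hold unchanged.

**Theorem 5.** Assume (A1) and (A3), and consider either variant. There is a constant $C$, independent of $\gamma$, with the following property. For each $\gamma$ there are $c>0$ and $T_0$ such that, for large $n$,

$$
\frac1T\sum_{t\le T}\mathbb P(\text{round }t\text{ is saturated})\le C\gamma\qquad\text{whenever }T_0\le T\le n^{c\sqrt n}.
$$

*Proof.* Let $a^*(x)=\inf\{a:F(a,x)>\alpha^*\}$. Then $(a-a^*(x))(F(a,x)-\alpha^*)\ge0$ for all $a$. By (A3), $a^*(x)$ is at distance at least $1/(N+1)$ from the complement of $A$. On that complement, $|F(a,x)-\alpha^*|$ is bounded away from zero. Put

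$$
R_t=\int_0^1(1+|f_t^\circ|)\,\mathbf 1\{\alpha^*+f_t^\circ\notin A\}\,dx.
$$

It follows that, for some $c_1>0$,

$$
\int(\alpha^*+f_t^\circ-a^*)\,u_t\,\omega p\ge c_1R_t,\qquad \|f_t^\circ\|_1\le1+R_t. \tag{5}
$$

The space $\mathcal H$ contains $PK(0,\cdot)$ for every polynomial $P$, so it is dense in $L^1[0,1]$. Choose $g\in\mathcal H$, independent of $n$, with $\|\alpha^*+g-a^*\|_1\le\gamma$.

Apply Lemma 4 with $\theta=\min\{\gamma,c_1/(4p_+)\}$, and write $\epsilon=n^{-c\sqrt n}$. For $t\le1/\epsilon$,

$$
\int(f_t-g)u_t\omega p\ge c_1R_t-2p_+\big(\theta(1+R_t)+2\gamma\epsilon t+\gamma\big)\ge\frac{c_1}2R_t-8p_+\gamma.
$$

Summing (4) yields

$$
\gamma c_1\sum_{t\le T}\mathbb ER_t\le\|g\|_{\mathcal H}^2+(16p_++4)\gamma^2T.
$$

Round $t$ is saturated with probability at most $p_+\mathbb ER_t$. Take $T_0=\|g\|_{\mathcal H}^2/\gamma^2$. ∎

In the clipped variant, the end bin cannot attain constant coverage by alternating between $\emptyset$ and $\mathbb R$. One time scale then suffices, and the conclusion is stronger.

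**Theorem 6.** Assume (A1) and (A2), and consider the clipped variant. For large $n$, there are $r\le C\sqrt{n\log n}$ and $\varepsilon\ge n^{-C\sqrt{n\log n}}$ with the following property. For every $t\ge2$, with probability at least $1-2(n+1)e^{-\varepsilon^2(t-1)/8}$, all but at most $r$ bins satisfy

$$
|\alpha_t[j]-\alpha^*|\ge\gamma\varepsilon(t-1)/2,
$$

and the sign of $\alpha_t[j]-\alpha^*$ changes at most $2r$ times along these bins.

*Proof.* On $I_0$ we now have $\bar u_{1,t}=-\alpha^*+\sum_i\nu_iF_i$. If $\nu=\sum_i\nu_i\le\alpha^*/2$, this function is at most $-\alpha^*/2$. Otherwise we use Lemma 1. In both cases, $\int_{I_0}|\bar u_{1,t}|\ge cn^{-m-1}$.

Take $k=\lceil(m+2)\log n\rceil$, $r=r(k)$ and $\varepsilon=\varepsilon(k)$. By Lemma 3, the continuous function $v=W\bar u_{1,t}$ cannot satisfy $|v|\le\varepsilon$ at $r$ separated points. So $|v(L_j)|>\varepsilon$ for all but at most $r$ bins. If $v$ changed sign $2r$ times along these bins, every second one of the resulting zeros would give $r$ separated zeros, which is impossible.

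By the Azuma–Hoeffding inequality, $\max_j|M_t^j|\le\varepsilon(t-1)/2$ with the stated probability. Now apply (2). ∎

By the Borel–Cantelli lemma, the conclusion holds almost surely for all large $t$. Apart from $O(\sqrt{n\log n})$ exceptional bins, the grid then consists of $O(\sqrt{n\log n})$ stripes. These report, alternately, the whole line and the shortest calibrated interval.

Under (A1)–(A3) and for small fixed $\gamma$, Theorems 5 and 6 place the collapse of the clipped variant between the times

$$
\exp\big(c\sqrt n\log n\big)\qquad\text{and}\qquad\exp\big(C\sqrt n\log^{3/2}n\big).
$$

### 3.6. A repaired weighting scheme

Replace $w(\cdot,X_t)$ in (1) by $K(\cdot,[X_t])$. Each weight changes by only $O(1/n)$, but the update becomes an exact gradient step. Part (a) below is an instance of the argument of Ramalingam et al. (2025) and Angelopoulos et al. (2025), included for contrast.

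**Proposition 1.** With these weights and the original threshold $Q$:

(a) On every data sequence, $c_j(T)=\sum_{t\le T}\mathbf 1\{X_t\in I_j\}(\alpha^*-\mathrm{err}_t)$ is $O(\sqrt T)$, with a constant depending on $n$, $\sigma$ and $\gamma$.

(b) Under (A1) and (A3), for large $n$, the bound of Theorem 5 holds for all $T\ge T_0$.

*Proof.* (a) We have $(\alpha^*-\mathrm{err}_t)f_t([X_t])\le1$, since the product is negative when $|f_t([X_t])|>1$. Hence $\|f_{T+1}\|_{\mathcal H}^2\le(2\gamma+\gamma^2)T$. Also $f_{T+1}=\gamma\sum_jc_j(T)K(\cdot,L_j)$, and the matrix $(K(L_i,L_j))$ is positive definite.

(b) The integral in (4) becomes $\int(f_t^\circ-g^\circ)u_tp$. For large $n$, $\|g-g^\circ\|_1\le\gamma$. Inequality (5) also holds with $\omega=1$, so the integral is at least $c_1R_t-2p_+\gamma$ for every $t$. Sum as in Theorem 5. ∎

## 4. A synthetic example

Let the base interval be $\mu_t\pm V_t$, with $V_t$ i.i.d. uniform on $[v_0,v_1]$ and $0<v_0<v_1$. Let

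$$
y_t=\mu_t+s(V_t)\,\xi_t,
$$

where the $\xi_t$ are i.i.d. standard normal and independent of the $V_t$. Take $X_t=(v_1-V_t)/(v_1-v_0)$, so that $0$ corresponds to the longest intervals.

Calibration scores drawn from this model are almost surely distinct, nonzero and greater than $-v_1$. With $\bar\Phi$ the normal upper tail, the value of $F_i$ at half-length $v$ is

$$
\min\big\{1,\ 2\bar\Phi\big((q_i+v)/s(v)\big)\big\}.
$$

Near $v_1$, the second term is the smaller.

**A base model with fluctuating scale.** Let $s\equiv1$. This is an i.i.d. analogue of one regime in the synthetic experiment of Sebastián et al. (2024). Every $F_i'(0)$ is positive, so (A2) holds. The monotonicity hypothesis of Theorem 2 holds too.

**An exact base model.** Let $s(v)=v/z$, where $2\bar\Phi(z)=\alpha^*$. The base intervals now have exact conditional coverage. Suppose a convex combination $\sum_i\nu_iF_i$ had all its derivatives of positive order zero at $0$. Differentiating in $\tau=1/v$ and continuing analytically would give

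$$
\sum_i\nu_iq_i\,e^{-z^2(1+q_i\tau)^2/2}=0\qquad\text{for all }\tau\in\mathbb R.
$$

The $q_i$ are distinct and nonzero, so one nonzero term dominates the others as $\tau\to\infty$. This is a contradiction, and (A2) holds.

In both cases (A1) holds. Assumption (A3) holds with probability tending to one as $N\to\infty$, because $q_N\to\infty$ and $q_1\to-v_1$. In particular, Corollary 1 shows that on a sufficiently fine grid, WACI turns exact prediction intervals into nearly the trivial predictor.

## 5. Conclusions and future work

With Gaussian weights, the limits of a fine grid and a long horizon do not commute. At a fixed horizon, the rounding in WACI becomes negligible as the grid is refined. On a fixed fine grid, it eventually saturates nearly every bin, while coverage over ranges of base lengths still looks correct.

These results do not contradict the coverage theorem of Sebastián et al. (2024), which concerns geometric weights. Nor do they call their experiments into question: Theorem 5 shows that the collapse can take an extremely long time, and we have not estimated the grid size at which Theorem 3 begins to apply. They do show that the two weighting schemes are not interchangeable in an asymptotic guarantee. Centring the Gaussian at the grid point restores such a guarantee at no extra cost.

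We do not know whether the exponent $3/4$ in Theorem 3 can be lowered to $1/2$, as it can for the clipped variant. Our proofs also use a fixed calibration set and a density that does not vanish at the endpoint. Rolling calibration sets and densities with thin tails remain to be studied. So do grids that cluster near the endpoints, the classical remedy for Runge's phenomenon.
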